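\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\def\qed{\hfill $\Box$}

\begin{document}
\title{Tight Bounds on Redundancy of Forbidden Transition Codes with Local Stateless Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A {\em forbidden transition code} keeps adjacent wires of an on-chip bus from switching in opposite directions. This paper determines, up to constant factors, how much rate such a code must give up when its decoder is local. We consider fixed-rate, zero-error codes with a stateful encoder that has no look-ahead, and a stateless decoder that recovers each message symbol from the wires within distance $\ell$ of a fixed position. For every sufficiently large bus width $n$ and every $\ell\ge1$, the best code carries $Cn-\Theta(\log n+n/\ell^2)$ bits per word, where $C$ is the two-dimensional capacity of the constraint. Hence a radius of $\Theta(\epsilon^{-1/2})$ is necessary and sufficient for the asymptotic rate $C-\epsilon$, whereas separately decoded sub-buses need width $\Omega(\epsilon^{-1}\log\epsilon^{-1})$. The codes can be chosen so that one wire error corrupts only $O(\log\epsilon^{-1})$ message bits. Giving the encoder's state to the decoder does not improve the order of the radius. The construction is probabilistic, and its encoder is a lookup table.
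\end{abstract}

\section{Introduction}

The wires of an on-chip bus run close together, and each is capacitively coupled to its neighbors. A wire settles slowly when a neighbor switches in the opposite direction, and this delay limits the clock frequency. Forbidden transition coding (FTC) removes the problem by excluding the transitions ${\tt 01}\leftrightarrow{\tt 10}$ on adjacent wires.

The value of such a code depends on its decoder as well as on its rate. A decoder that uses earlier words can spread an error over time. A decoder that combines distant wires can spread an error across the word, and it needs long interconnects of its own. One would therefore like to recover each message bit from a few nearby wires of the current word. The usual remedy is to divide the bus into narrow sub-buses and to decode them separately.

Victor and Keutzer \cite{Victor} showed that the best asymptotic rate of FTC is about $0.6942$ when neither side has a state. Chang et al.\ \cite{Chang} obtained higher, but variable, rates by bit stuffing. Wadayama and Izumi \cite{WI} proposed a stateful encoder with a stateless decoder as a way to stop error propagation. They identified the optimal number of messages with a subgraph domatic number and placed the asymptotic rate between about $0.8325$ and $0.9162$.

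A sequence of bus words is also a two-dimensional constrained array, whose capacity we denote by $C$. Halevy and Roth \cite{HR} proved that many constrained tracks can be encoded in parallel, with a stateless decoder, at rates approaching the capacity of a track. Ahlswede and Zhang \cite{AZ} gave a related result for write-efficient memories. With shielded sub-buses as tracks, it follows from \cite{HR} that the rate studied in \cite{WI} equals $C$, so we do not claim this identity as new. Tal, Etzion and Roth \cite{TER} made parallel coding efficient by letting the decoder see previous rows. These schemes decode all tracks jointly, and the guarantee of \cite{TER} needs a number of tracks exponential in $1/\epsilon$ to reach the rate $C-\epsilon$. They leave open how local a decoder can be.

This paper answers that question for fixed-rate, zero-error FTC without look-ahead. On a large bus of $n$ wires, the least redundancy of a stateless decoder of radius $\ell$ is $\Theta(\log n+n/\ell^2)$ bits, uniformly in $\ell$. Thus no finite radius attains the capacity, but overlapping windows are quadratically better than separate sub-buses. The exponent has a simple explanation. The information that $B$ adjacent wires can carry in one step depends on the previous word and fluctuates by about $\sqrt B$ bits. A decoder of radius $\ell$ can move only $O(\ell)$ bits across a given point of the bus. About one bit is therefore lost on every $\ell^2$ wires.

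The main difficulty is to prove the $\sqrt B$ law, since we have no correlation decay estimate for this constraint. We obtain it from the time reversal symmetry of the constraint. The argument is specific to FTC, and the constants it gives are very large.

\section{Preliminaries}

This section fixes the notation and states the probabilistic tools used later.

\subsection{Notation}

Logarithms have base 2, and $\log^+z\defeq\max\{0,\log z\}$. We write $[a,b]$ for the integers from $a$ to $b$. The restriction of a word $x$ to a set $I$ of wires is $x_I$, and $x_{\le j}\defeq x_{[1,j]}$. Marginals and conditionals of a distribution are denoted by the same symbol as the distribution. A {\em grounded} wire always carries ${\tt 0}$.

All constants implicit in $O$, $\Omega$ and $\Theta$ are absolute. For random variables, $\|F\|_4\defeq(\E F^4)^{1/4}$, and $F\approx F'$ means $\|F-F'\|_4=O(1)$.

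\subsection{Probabilistic inequalities}

By Sperner's theorem, an antichain in $\{0,1\}^J$ has at most $2^J/\sqrt{J+1}$ elements.

Let $f$ be a real function of a uniform point of $\{0,1\}^J$, and let $f^i$ be its value after coordinate $i$ is flipped. Put $\Sigma=\sum_i(f-f^i)^2$. The Efron--Stein inequality \cite{BLM} states that ${\rm Var}\,f\le\E\Sigma/4$. Applied to $f^2$, it gives
\[
{\rm Var}(f^2)\le\frac12\sum_i\E\left[(f^2-(f^i)^2)^2;\ |f|>|f^i|\right]\le2\E[f^2\Sigma]\le\frac12\E f^4+2\E\Sigma^2 .
\]
If $\E f=0$, the two bounds together yield
\begin{equation}\label{fourth}
\E f^4\le5\E\Sigma^2\le5J\sum_i\E(f-f^i)^4 .
\end{equation}

Finally, consider finitely many events ${\cal A}_y$, each of which is the intersection of some members of a family of independent events. Let $\bar m=\sum_y\Pr[{\cal A}_y]$. Let $\bar\Delta$ be the sum of $\Pr[{\cal A}_y\cap{\cal A}_{y'}]$ over the ordered pairs that use a common member, including those with $y=y'$. Janson's inequality \cite[Theorem 2.14]{JLR} gives
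\begin{equation}\label{janson}
\Pr[\mbox{no ${\cal A}_y$ occurs}]\le\exp\left(-\bar m^2/(2\bar\Delta)\right).
\end{equation}

\section{Forbidden transition codes with local decoders}

\subsection{Capacity and maxentropic chain}

For $x,y\in\{{\tt 0,1}\}^n$, write $x\sim y$ if no two adjacent wires switch in opposite directions when $x$ is followed by $y$. Let $A_n$ be the $0$--$1$ matrix of this relation. It is the adjacency matrix of the transition free graph of \cite{WI}, with a loop at each node. The matrix is symmetric, and it is primitive because the all-zero word is related to every word. Let $\lambda_n$ be its largest eigenvalue and $\psi_n$ its positive unit eigenvector. Complementing all bits of $x$ does not change $\psi_n(x)$.

Dropping the constraint between two adjacent wires gives $\lambda_{i+j}\le\lambda_i\lambda_j$. Grounding a wire gives $\lambda_i\lambda_j\le\lambda_{i+j+1}$. Hence the {\em capacity} $C\defeq\lim_n(\log\lambda_n)/n$ exists, and
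\begin{equation}\label{lambda}
Cn\le\log\lambda_n\le C(n+1).
\end{equation}
In particular, $1/2\le C\le1$. Numerically $C\simeq0.85$, but this value is not used below.

The maxentropic Markov chain of Shannon and Parry is given by
\begin{equation}\label{parry}
P_n(y|x)\defeq\frac{A_n(x,y)\psi_n(y)}{\lambda_n\psi_n(x)},\quad
\pi_n(x)\defeq\psi_n(x)^2,\quad
\mu_n(x,y)\defeq\pi_n(x)P_n(y|x).
\end{equation}
It is reversible, i.e., $\mu_n(x,y)=\mu_n(y,x)$. We omit the subscript $n$ when it is clear.

\subsection{Redundancy of local decoders}

\begin{definition}[Code of radius $\ell$]
Let ${\cal M}={\cal M}_1\times\cdots\times{\cal M}_n$, where the factors are finite nonempty sets, possibly singletons. A code consists of a nonempty state set ${\cal S}\subseteq\{{\tt 0,1}\}^n$, an encoder ${\cal E}:{\cal M}\times{\cal S}\to{\cal S}$ and a decoder ${\cal D}=({\cal D}_1,\ldots,{\cal D}_n):\{{\tt 0,1}\}^n\to{\cal M}$ such that
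\[
{\cal E}(m,x)\sim x,\qquad{\cal D}({\cal E}(m,x))=m
\]
for all $m\in{\cal M}$ and $x\in{\cal S}$. The code has radius $\ell$ if each ${\cal D}_j(y)$ depends only on the bits $y_i$ with $|i-j|\le\ell$. These wires form the {\em window} of ${\cal D}_j$.
\end{definition}

Let $M(n,\ell)$ be the largest $|{\cal M}|$ among the codes of radius $\ell$. For $\ell\ge n$ the radius is no restriction, and $M(n,\ell)$ is the subgraph domatic number studied in \cite{WI}. We call $Cn-\log|{\cal M}|$ the {\em redundancy} of a code. The following is our main result.

\begin{theorem}\label{main}
There are positive constants $c_1,c_2,n_0$ such that
\begin{equation}\label{maineq}
c_1\left(\log n+\frac n{\ell^2}\right)\le Cn-\log M(n,\ell)\le c_2\left(\log n+\frac n{\ell^2}\right)
\end{equation}
for all integers $n\ge n_0$ and $\ell\ge1$. Moreover, the following hold.
\begin{enumerate}
\item The upper bound is met by a code with $|{\cal M}_j|\le2$ for all $j$, in which each message bit reads $O(\log(\ell+1))$ wires and each wire is read by $O(\log(\ell+1))$ message bits.
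\item The lower bound remains valid if the encoder is any finite-state machine that emits one word per message, and each ${\cal D}_j$ is also given the state of the encoder before the step.
\end{enumerate}
\end{theorem}

The lower bound is proved in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}. Dividing (\ref{maineq}) by $n$ gives the asymptotic rate.

\begin{corollary}
The rate $R_\ell\defeq\limsup_n(\log M(n,\ell))/n$ satisfies $c_1/\ell^2\le C-R_\ell\le c_2/\ell^2$. Thus, as $\epsilon\to0$, the least radius that achieves the asymptotic rate $C-\epsilon$ is $\Theta(\epsilon^{-1/2})$. A radius of this order can be achieved while one wire error affects only $O(\log\epsilon^{-1})$ bits of one message.
\end{corollary}

\section{Fluctuation of information along the bus}

This section shows that the information in one step of the maxentropic chain fluctuates on the scale $\sqrt n$. The lower estimate leads to the converse, and the upper estimate leads to the codes.

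\subsection{Local changes of a word}

A wire that does not switch takes part in no forbidden transition. The next lemma collects three consequences. Wires outside $[1,n]$ are ignored.

\begin{lemma}\label{local}
(a) If $y$ and $y'$ differ in one wire, then $\psi(y)\le2^6\psi(y')$.

(b) Let $Y$ have distribution $P(\cdot|x)$, and let $a$ be a bit. Given any possible values of $Y$ outside $[j-1,j+1]$, the event $\{Y_j=a,\ Y_{j\pm1}=x_{j\pm1}\}$ has probability at least $2^{-21}$.

(c) Suppose that $1<i<n$ and $y_{i-1}=y_{i+1}\ne y_i$. If $y'$ is obtained by flipping $y_i$, then $\log\psi(y')\ge\log\psi(y)+2^{-21}$.
\end{lemma}

\noindent(Proof of Lemma \ref{local})
(a) Let $i$ be the wire where the words differ, and take a walk of three steps from $y$ to a word $z$. On each of the wires $i\pm1$, delete all transitions if their number is even, and keep only the first if it is odd. The walk remains valid and has the same endpoints. In at least one step, neither of these wires now switches. Let wire $i$ start at $y'_i$ and move to $z_i$, if necessary, in the first such step. This gives a walk from $y'$ to $z$. At most six specified entries of the intermediate words have changed, so $A^3(y,z)\le2^6A^3(y',z)$. Multiply by $\psi(z)$ and sum over $z$.

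(b) The stated completion is allowed. There are at most $2^3$ completions, and by (a) their probabilities differ by a factor of at most $2^{18}$.

(c) Every $z$ with $z\sim y$ satisfies $z\sim y'$. The eigenvalue equation therefore shows that $1-\psi(y)/\psi(y')$ is the probability of $z\not\sim y$ under $P(z|y')$. This event occurs if $z_{i-1}\ne y'_{i-1}$ and $z_i=y'_i$. By (b), its probability is at least $2^{-21}$. \qed

\subsection{Lower bound on fluctuation}

\begin{lemma}\label{anti}
For every word $x$ and every real $t$, a word $Y$ with distribution $P_n(\cdot|x)$ satisfies
\[
\Pr[\,t\le\log P_n(Y|x)<t+1\,]=O(n^{-1/2}).
\]
\end{lemma}

\noindent(Proof of Lemma \ref{anti})
By (\ref{parry}), it suffices to prove the bound for $\log\psi(Y)$. Let $Y'$ be the word that follows $Y$ in the chain. The probability of $(Y,Y')=(y,y')$ is proportional to $A(x,y)A(y,y')\psi(y')$.

Take $\lfloor n/5\rfloor$ disjoint groups of five consecutive wires. Call the group with center $i$ {\em open} if
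\[
Y_{i\pm2}=Y'_{i\pm2}=x_{i\pm2},\qquad Y_{i\pm1}=Y'_{i\pm1}=1-x_i .
\]
The outer wires of an open group do not switch. The three inner wires can only move toward $1-x_i$ in the first step, and only the center can move in the second. Hence these values are compatible with any values at the center and any allowed values outside the group. By Lemma \ref{local}(a), given $(Y,Y')$ outside the group, the group is open with probability at least $2^{-10}2^{-30}$. The number $J$ of open groups thus stochastically dominates a binomial variable with parameters $\lfloor n/5\rfloor$ and $2^{-40}$. This gives $\E[1/(J+1)]=O(1/n)$.

Condition on $Y'$ and on all bits of $Y$ except the centers of the open groups. These $J$ bits are then independent and uniform. By Lemma \ref{local}(c), changing one of them from $x_i$ to $1-x_i$ raises $\log\psi(Y)$ by at least $2^{-21}$. The assignments with $t\le\log\psi(Y)<t+1$ therefore form a union of $2^{21}$ antichains. By Sperner's theorem, the probability in question is at most $2^{21}\E(J+1)^{-1/2}=O(n^{-1/2})$. \qed

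\subsection{Cutting the bus}

In the rest of this section, $(X,Y)$ has distribution $\mu_n$. For an interval $I$ of wires, define
\[
Z_I\defeq\log\frac{\psi_{|I|}(Y_I)}{\psi_{|I|}(X_I)},\qquad
W_I\defeq\log\frac{\pi_n(Y_I)}{\pi_n(X_I)} .
\]
The first variable treats $I$ as a bus of its own. The second uses the marginal of the whole bus.

\begin{lemma}\label{cut}
For every interval $I$,
\[
\log P(Y_I|X)+C|I|\approx Z_I,\qquad W_I\approx2Z_I .
\]
If $I$ is partitioned into intervals $I'$ and $I''$, then $Z_I\approx Z_{I'}+Z_{I''}$ and $W_I\approx W_{I'}+W_{I''}$.
\end{lemma}

\noindent(Proof of Lemma \ref{cut})
Partition $[1,n]$ into at most four intervals $I_s$, and put
\[
\tilde\mu(x,y)=\pi(x)\prod_sP_{|I_s|}(y_{I_s}|x_{I_s}),\qquad
g(x)=\frac{\psi_n(x)}{\prod_s\psi_{|I_s|}(x_{I_s})} .
\]
On the support of $\mu$ we have $\mu/\tilde\mu=\kappa g(y)/g(x)$, where $\kappa=\lambda_n^{-1}\prod_s\lambda_{|I_s|}\le16$ by (\ref{lambda}). Reversibility gives
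\[
\E\frac{\mu}{\tilde\mu}=\kappa\,\E\frac{g(Y)}{g(X)}=\kappa\,\E\frac{g(X)}{g(Y)}=\kappa^2\,\E\frac{\tilde\mu}{\mu}\le256 .
\]
Let $L$ be the log-likelihood ratio between $\mu$ and $\tilde\mu$ for any fixed subset of the coordinates of $(X,Y)$. The Cauchy--Schwarz inequality gives $\E2^L\le\E[\mu/\tilde\mu]\le256$. Also $\E2^{-L}\le1$. Hence $L\approx0$.

First use the partition consisting of $I$ and the wires on either side of it. The coordinates $(X,Y_I)$, together with (\ref{lambda}), give the first claim. The coordinates $(X_I,Y_I)$ give
\begin{equation}\label{fw}
\log\mu(Y_I|X_I)\approx Z_I-C|I| .
\end{equation}
By reversibility, $\log\mu(X_I|Y_I)\approx-Z_I-C|I|$. Subtracting yields $W_I\approx2Z_I$. Next split $I$ into $I'$ and $I''$. The same argument gives $\log\mu(Y_I|X_I)\approx Z_{I'}+Z_{I''}-C|I|$, and comparison with (\ref{fw}) proves the remaining claims. \qed

\subsection{Time reversal in small pieces}

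Define words $U,V$ of length $n-1$ by $U_i=X_i\oplus X_{i+1}$ and $V_i=Y_i\oplus Y_{i+1}$. Reversibility allows us to exchange $U$ and $V$. The next lemma shows that the exchange can be made at most two positions at a time. We write $u^\gamma$ for $u$ with the positions in $\gamma$ flipped.

The proof pairs the links of a symmetric difference, as in the cycle unwinding of Jerrum and Sinclair and in McQuillan's windable functions \cite{McQ}. It compares a configuration with its mirror image, as in geometric cluster algorithms \cite{DK}.

\begin{lemma}\label{switch}
The pair $(U,V)$ can be coupled with a partition $\Gamma$ of $\{i:U_i\ne V_i\}$ into blocks of size at most two, so that the outcomes $(u,v,\Gamma)$ and $(u^\gamma,v^\gamma,\Gamma)$ are equally probable whenever $\gamma\in\Gamma$.
\end{lemma}

\noindent(Proof of Lemma \ref{switch})
Choose uniformly an array of $2T$ rows in which consecutive rows are related by $\sim$. Since $A$ is primitive, the distribution of the two middle rows tends to $\mu$ as $T\to\infty$. The triple $(U,V,\Gamma)$ takes finitely many values. It therefore suffices to construct $\Gamma$ for each $T$ and to take a subsequential limit.

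A {\em link} is a pair of horizontally or vertically adjacent entries. It is {\em marked} if the entries differ. Every $2\times2$ square has an even number of marked links, and it has four exactly when it is a forbidden transition. Conversely, each marking that is even on every square comes from exactly two arrays. The random marking is thus uniform among those with zero or two marks on every square.

Let $e'$ be the mirror image of a link $e$ in the line between the middle rows. Call a link within the upper $T$ rows {\em active} if exactly one of $e,e'$ is marked. Each upper square has zero, two or four active links. If it has two, pair them. If it has four, then the square and its image have two marks each. In this case choose, uniformly and independently, one of the two pairings that match marked links with unmarked links. A link lies in at most two squares, so the pairs join the active links into paths and cycles.

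To {\em switch} one of these components, exchange the states of $e$ and $e'$ for all its links $e$. If all active links of an upper square are switched, the square and its image trade markings. If only one of two pairs is switched, both squares keep two marks. A square across the middle line also keeps its number of marks. The new marking is therefore valid. The active links are unchanged, and in a square with four of them each pair still has one marked link. Hence switching preserves the joint probability of the marking and the pairing.

The active links in the upper middle row correspond to the positions with $U_i\ne V_i$. Each lies in at most one upper square, so it is an end of a path. A component thus contains at most two of them. Let $\Gamma$ be the partition that the components induce on these positions. \qed

\subsection{Upper bound on fluctuation}

\begin{theorem}\label{tube}
Let $S_j\defeq\log P_n(Y_{\le j}|X)+Cj$, where $(X,Y)$ has distribution $\mu_n$. Then
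\[
\E\max_{0\le j\le n}|S_j|=O(\sqrt n).
\]
\end{theorem}

\noindent(Proof of Theorem \ref{tube})
We first show that every interval $I=[i,j]$ satisfies
\begin{equation}\label{Wbound}
\|W_I\|_4=O(\sqrt{|I|}).
\end{equation}
Let $\nu$ be the distribution of $U$, which has full support, and let $I^\circ=[i,j-1]$. Since $\pi$ is invariant under complementation,
\[
W_I=\log\nu(V_{I^\circ})-\log\nu(U_{I^\circ}).
\]
For $c\in I^\circ$, put
\[
L_c(u)=\max_{i\le a\le c}\log^+\frac{\nu\big((u^{\{c\}})_{[a,j-1]}\big)}{\nu(u_{[a,j-1]})},\qquad
E_c=W_I-W_{[i,c]}-W_{[c+1,j]} .
\]
For $u=U$ and decreasing $a$, the ratios in $L_c$ are likelihood ratios on a growing set of coordinates. They form a nonnegative martingale of mean one, so Doob's inequality gives $\Pr[L_c(U)>t]\le2^{-t}$ for $t\ge0$. Together with Lemma \ref{cut}, this shows that
\[
F_c\defeq|E_c|+L_c(U)+L_c(V)\approx0 .
\]

Let a superscript $\gamma$ denote evaluation at $(U^\gamma,V^\gamma)$. We claim that every $\gamma\in\Gamma$ satisfies
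\begin{equation}\label{lip}
|W_I-W_I^\gamma|\le\sum_{c\in\gamma\cap I^\circ}(F_c+F_c^\gamma).
\end{equation}
This is trivial if $\gamma$ misses $I^\circ$. Otherwise, let $a$ be the least element of $\gamma\cap I^\circ$, and write $W_I=W_{[i,a]}+W_{[a+1,j]}+E_a$. The first term does not change, and the third changes by at most $|E_a|+|E_a^\gamma|$. The second changes only if $\gamma\cap I^\circ$ has another element $c$. In that case, $c$ is the only flipped position in $[a+1,j-1]$. The change is then at most $L_c(U)+L_c(U^\gamma)+L_c(V)+L_c(V^\gamma)$, which proves (\ref{lip}).

Condition on $\Gamma$ and on the orbit of $(U,V)$ under flips of blocks. By Lemma \ref{switch}, the pair is uniform on this orbit, which is a cube. Flipping all blocks exchanges $U$ and $V$, so $W_I$ has conditional mean zero. It depends on at most $|I|$ blocks. By (\ref{fourth}), (\ref{lip}) and the invariance in Lemma \ref{switch},
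\[
\E W_I^4\le5|I|\,\E\sum_{\gamma\in\Gamma}(W_I-W_I^\gamma)^4\le O(|I|)\sum_{c\in I^\circ}\E F_c^4=O(|I|^2).
\]
This proves (\ref{Wbound}).

For $0\le i<j\le n$, Lemma \ref{cut} gives $S_j-S_i\approx W_{[i+1,j]}/2$. Hence $\|S_j-S_i\|_4=O(\sqrt{j-i})$. Each $S_j$ is a sum of increments over dyadic intervals, with at most one interval of each length $2^s\le n$. There are at most $n/2^s$ intervals of that length, so
\[
\E\max_j|S_j|\le\sum_{s:\,2^s\le n}(n/2^s)^{1/4}\,O(2^{s/2})=O(\sqrt n).
\]
\qed

\section{Lower bound on redundancy}\label{sec:lower}

This section shows that a process cannot be nearly maxentropic while carrying a nearly constant amount of information. We then apply this fact to parts of the bus.

\subsection{Bound for one interval}

\begin{lemma}\label{one}
Let $X,Y$ be identically distributed words of length $B$ with $X\sim Y$. Suppose that the conditional distribution $Q(y|x)$ of $Y$ given $X$ never exceeds $2^{-r}$. Put
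\[
\alpha=\log\lambda_B-H(Y|X),\qquad\beta=\log\lambda_B-r .
\]
Then $0\le\alpha\le\beta$ and $\sqrt B=O(2^\alpha(\beta+2))$. In particular,
\begin{equation}\label{logloss}
r\le CB-\tfrac14\log B+O(1).
\end{equation}
\end{lemma}

\noindent(Proof of Lemma \ref{one})
Let $P=P_B$ and $L=\log(Q(Y|X)/P(Y|X))$. Since $X$ and $Y$ have the same distribution, the terms involving $\psi$ cancel, and $\alpha=\E L\ge0$. Also $H(Y|X)\ge r$, so $\alpha\le\beta$.

The negative part of $L$ has mean at most $\E2^{-L}\le1$. Thus $\E|L|\le\alpha+2$. The variable $-\log Q(Y|X)-r$ is nonnegative and has mean $\beta-\alpha$. Consequently,
\[
f\defeq\frac{|\log P(Y|X)+r|}{\beta+2}
\]
has mean at most one. Let $\E_P$ denote expectation when $Y$ is drawn from $P(\cdot|X)$ instead. Jensen's inequality and Lemma \ref{anti} give
\[
2^{-1-\alpha}\le\E2^{-f-L}\le\E_P2^{-f}\le O(B^{-1/2})\sum_{t\ge0}2^{-t/(\beta+2)}=O\left(\frac{\beta+2}{\sqrt B}\right).
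\]
Finally, $2^\alpha(\beta+2)=O(4^\beta)$, and (\ref{logloss}) follows from (\ref{lambda}). \qed

\subsection{Bound for the whole bus}

\noindent(Proof of Theorem \ref{main}, lower bound)
We treat the more general codes in item 2. By enlarging the state, we may assume that it includes the last word sent. Feed the encoder independent uniform messages, and take a stationary distribution on its reachable states. Two consecutive words $X,Y$ are then identically distributed. Writing $M=|{\cal M}|$, we have $\log M\le H(Y|X)\le n$.

For an interval $I$, let $r_I$ be the sum of $\log|{\cal M}_j|$ over those $j$ whose windows lie in $I$. Given the state, $Y_I$ determines these message symbols. Each value of $Y_I$ therefore has probability at most $2^{-r_I}$ given the state, and hence also given $X_I$. Lemma \ref{one} applies to $(X_I,Y_I)$; call its parameters $\alpha_I$ and $\beta_I$. For $I=[1,n]$, it gives
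\begin{equation}\label{logn}
Cn-\log M\ge\tfrac14\log n-O(1).
\end{equation}

Let $B=K\ell^2$, where $K$ is a large integer constant, and put $z=n/B$. If $z<4$, then $n/\ell^2=O(1)$ and (\ref{logn}) suffices. Assume $z\ge4$, and suppose that $Cn-\log M\le z$.

Cut the bus after the wires in one residue class modulo $B$. A given window is cut by at most $2\ell$ classes. Some class therefore gives a partition with
\[
\sum_Ir_I\ge(1-2\ell/B)\log M\ge\log M-2\ell z .
\]
The partition has at most $3z/2$ intervals, and at least $z/2$ of them have length $B$. By (\ref{lambda}), $\sum_I\log\lambda_{|I|}\le\log M+5z/2$. Since $\sum_IH(Y_I|X_I)\ge H(Y|X)$, we obtain
\[
\sum_I\alpha_I\le5z/2,\qquad\sum_I\beta_I\le9\ell z/2 .
\]
All terms are nonnegative, so some interval of length $B$ has both $\alpha_I\le15$ and $\beta_I\le27\ell$. Lemma \ref{one} now gives $\sqrt K\,\ell=O(\ell)$, with an implicit constant independent of $K$. This is false for large $K$. Hence $Cn-\log M>n/(K\ell^2)$, and together with (\ref{logn}) this proves the bound. \qed

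Note that (\ref{logloss}) also limits separately decoded sub-buses. If each message symbol is recovered from one of a set of disjoint sub-buses of width $w$, then summing (\ref{logloss}) bounds the rate by $C-(\frac14\log w-O(1))/w$. Such a code has radius $w$, so $w$ must grow as the rate approaches $C$. The rate $C-\epsilon$ therefore requires $w=\Omega(\epsilon^{-1}\log\epsilon^{-1})$ as $\epsilon\to0$.

\section{Upper bound on redundancy}\label{sec:upper}

We first construct, for all sufficiently large $n$, a code of redundancy $O(\log n)$ and radius $O(\sqrt{n/\log n})$. As in \cite{WI}, we prune the graph and color the remaining nodes at random. Here the subgraph is chosen so that information is spread evenly along the bus, and the coloring is computed locally.

\subsection{Choice of subgraph}

Let $N=\lceil\log n\rceil$ and $B=\lfloor n/(2N)\rfloor-1$. Place $2N$ sub-buses of width $B$ side by side, each followed by a grounded wire, and ground the remaining wires. Fewer than $4N$ wires are grounded. Run independent maxentropic chains on the sub-buses, and denote the resulting distributions by $\pi^*$, $P^*$ and $\mu^*$. The number $\Lambda\defeq\lambda_B^{2N}$ satisfies $Cn-4N\le\log\Lambda\le Cn$.

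\begin{lemma}\label{core}
There are an integer $D=\Theta(\sqrt{n/\log n})$, a nonempty set ${\cal S}$ in the support of $\pi^*$, and sets $T_x\subseteq{\cal S}$ for $x\in{\cal S}$, such that $P^*(T_x|x)\ge n^{-6}$ and every $y\in T_x$ satisfies
\begin{gather}
1/(2\Lambda)\le P^*(y|x)\le2/\Lambda,\label{flat}\\
|\log P^*(y_{\le j}|x)+Cj|\le D\quad(0\le j\le n).\label{even}
\end{gather}
\end{lemma}

\noindent(Proof of Lemma \ref{core})
Draw $(X,Y)$ from $\mu^*$. Let $Z_i$ be the increase of $\log\psi_B$ on sub-bus $i$, so that $P^*(Y|X)=2^{Z_1+\cdots+Z_{2N}}/\Lambda$. Call a sub-bus {\em good} if the variables of Theorem \ref{tube} for that sub-bus satisfy $\max_j|S_j|\le D_0-1$, both for $(X,Y)$ and for $(Y,X)$. For a suitable integer $D_0=\Theta(\sqrt B)$, Markov's inequality shows that this has probability at least $1/2$. A good sub-bus has $|Z_i|\le D_0$ by (\ref{lambda}). By reversibility, it is good with $Z_i\ge0$ with probability at least $1/4$, and likewise with $Z_i\le0$.

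Reveal the first $N$ sub-buses in order. Require each to be good, with $Z_i\le0$ if the current partial sum is positive and $Z_i\ge0$ otherwise. This event has probability at least $4^{-N}$, and on it all partial sums have absolute value at most $D_0$. For some integer $a$, adding the requirement $a\le Z_1+\cdots+Z_N\le a+1$ leaves probability at least $4^{-N}/(2D_0)$.

On the last $N$ sub-buses, impose the same event with $X$ and $Y$ exchanged. The total sum now has absolute value at most one, and every partial sum has absolute value at most $2D_0$. Hence (\ref{flat}) holds in both time directions. So does (\ref{even}) with $D=3D_0+6N$, where the additional terms account for an incomplete sub-bus, the error in (\ref{lambda}) and the grounded wires.

Let ${\cal G}$ be the symmetric set of pairs that satisfy (\ref{flat}) and (\ref{even}) in both directions. We have shown that
\[
\mu^*({\cal G})\ge\left(4^{-N}/(2D_0)\right)^2\ge n^{-5}.
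\]
Repeatedly delete any word $x$ whose remaining neighbors in ${\cal G}$ have total probability less than $n^{-6}$ under $P^*(\cdot|x)$. A deletion removes at most $2n^{-6}\pi^*(x)$ from the mass of ${\cal G}$. The total loss is at most $2n^{-6}<n^{-5}$, so some words survive. Let ${\cal S}$ be the set of survivors and $T_x$ the set of surviving neighbors of $x$. \qed

\subsection{Wiring of the decoder}

The message will have $k=\lfloor\log\Lambda-9\log n\rfloor$ bits. Put $\rho=k/n$, so that $1/3\le\rho\le C$, and put $b=64(2D+1)$. Partition the wires into consecutive {\em cells} $I_i=[a_{i-1}+1,a_i]$, $1\le i\le t$, of lengths between $b$ and $2b$. Assign to cell $i$ the message bits with indices in
\[
{\cal B}_i\defeq[\lfloor\rho a_{i-1}\rfloor+1,\lfloor\rho a_i\rfloor].
\]
Since $b/4\le|{\cal B}_i|\le|I_i|$, these bits can be placed at distinct positions of $I_i$.

Set $c=2^{-27}$ and $d=\lceil12c^{-1}\log n\rceil$. Fix a constant $\delta>0$ so small that $\sum_{u\le\delta b}\binom{2b}u2^u\le2^{cb/2}$ for all $b$. For large $n$ we have $1/\delta\le d\le b$ and
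\begin{equation}\label{theta}
\theta\defeq\sum_{1\le u\le\delta b}\binom{2b}u2^{u-c\min\{b,du\}}\le\sum_{u\ge1}(2n^{-11})^u+2^{-cb/2}\le n^{-10}.
\end{equation}

\begin{lemma}\label{wiring}
There is a bipartite graph between wires and message bits, of maximum degree at most $12d$, whose edges join $I_i$ to ${\cal B}_{i'}$ only when $|i-i'|\le1$. It has the following properties for all such $i,i'$.

(a) Any $u$ nodes in one of $I_i,{\cal B}_{i'}$ have at least $\min\{b,du\}/16$ neighbors in the other.

(b) A subset of $I_i$ and a subset of ${\cal B}_i$ are joined by an edge if both have more than $\delta b$ elements.
\end{lemma}

\noindent(Proof of Lemma \ref{wiring})
Include each permitted edge independently with probability $d/b$. The number of neighbors in (a) is binomial, with mean at least $(b/4)(1-e^{-du/b})\ge\min\{b,du\}/8$. For $1\le u\le\lceil b/d\rceil$, the Chernoff bound gives failure probability at most $e^{-du/128}$. There are at most $6n^u$ cases of size $u$, so the total is $o(1)$. Larger sets contain a subset of size $\lceil b/d\rceil$. Property (b) fails with probability at most $n2^{4b}e^{-\delta^2db}=o(1)$. Each degree has mean at most $6d$ and exceeds $12d$ with probability at most $e^{-2d}=o(1/n)$. \qed

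Fix such a graph. Message bit $j$ will be a function of its neighboring wires ${\cal N}(j)$, so the radius is at most $4b$. Nonlinear functions on sparse graphs have been used for source coding in \cite{MM}.

\subsection{Overlap between two successors}

For words $y,y'$, let $s(y,y')$ be the number of message bits $j$ with $y_{{\cal N}(j)}=y'_{{\cal N}(j)}$.

\begin{lemma}\label{overlap}
For all $x\in{\cal S}$ and $y\in T_x$,
\begin{equation}\label{xi}
\sum_{y'\in T_x:\ s(y,y')>0}P^*(y'|x)\,2^{s(y,y')}\le n^{-8}.
\end{equation}
\end{lemma}

\noindent(Proof of Lemma \ref{overlap})
Draw $y'$ from $P^*(\cdot|x)$ and reveal it from left to right. Let $\Delta_i$ be the set of wires in $I_i$ where $y'$ differs from $y$. Call cell $i$ {\em near} if $|\Delta_i|\le\delta b$, and {\em far} otherwise. We bound $2^{s(y,y')}$ by a product of weights, one for each far cell and one for each maximal run of near cells.

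{\em Weight of a far cell.} Let $s_i$ count the bits in ${\cal B}_i$ that have no neighbor in $\Delta_i$. The bits of ${\cal B}_i$ contribute at most $s_i$ to $s(y,y')$. In a far cell, $s_i\le\delta b$ by Lemma \ref{wiring}(b). We use the weight $2^{s_i}{\bf 1}\{s_i\le\delta b\}$.

A given set of $u\ge1$ bits in ${\cal B}_i$ has $v\ge\min\{b,du\}/16\ge8N$ neighbors in $I_i$. Discard the grounded wires and the first wire of $I_i$. At least $v/4$ pairwise nonadjacent wires can be chosen from the rest. Apply Lemma \ref{local}(b) to them one at a time. Given the earlier cells, the probability that $y'$ agrees with $y$ on all of them is at most
\[
(1-2^{-21})^{v/4}\le2^{-c\min\{b,du\}}.
\]
By (\ref{theta}), the conditional expectation of $2^{s_i}{\bf 1}\{1\le s_i\le\delta b\}$ is at most $\theta$. That of the weight is therefore at most $1+\theta$.

{\em Weight of a run.} Let $J\ne[1,n]$ be the union of a maximal run of near cells. By Lemma \ref{wiring}(a), at least $\min\{b,d|\Delta_i|\}/16$ bits of each ${\cal B}_i$ read a wire where the words differ. Some cell of the run is next to a far cell, and for that cell the number is also at least $b/16$. The run has at most $C|J|+1$ message bits, so it contributes at most
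\[
C|J|+1-\frac b{32}-\frac1{32}\sum_{I_i\subseteq J}\min\{b,d|\Delta_i|\}
\]
to $s(y,y')$. Its weight is 2 raised to this power if its cells are near and the prefix of $y'$ through $J$ extends to a word in $T_x$. Otherwise its weight is zero.

By (\ref{even}), each $y'_J$ of nonzero weight has conditional probability at most $2^{-C|J|+2D}$ given the earlier cells. The sets $\Delta_i$ determine $y'_J$. Summing over them and using (\ref{theta}), we find that a run of $h$ cells has conditional expected weight at most
\[
2^{2D+1-b/32}(1+\theta)^h=2^{-b/64}(1+\theta)^h .
\]

{\em Summation.} Fix a pattern of near and far cells in which both types occur, and multiply the conditional bounds from left to right. The pattern is determined by its runs, and there are at most $t^2$ possible runs. All such patterns together contribute at most
\[
(1+\theta)^t\left((1+2^{-b/64})^{t^2}-1\right)
\]
to (\ref{xi}). If all cells are far and $s(y,y')>0$, then some $s_i$ is positive. This case contributes at most $t\theta(1+\theta)^t$. If all cells are near, then $s(y,y')\le k-\sum_i\min\{b,d|\Delta_i|\}/16$. By (\ref{flat}), this case contributes at most $(2^{k+1}/\Lambda)(1+\theta)^t$. Each of the three contributions is $O(n^{-9})$, which proves (\ref{xi}) for large $n$. \qed

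\subsection{Existence of the code}

\noindent(Proof of Theorem \ref{main}, upper bound)
For each message bit $j$, choose an independent uniformly random Boolean function $h_j$ of the wires in ${\cal N}(j)$. Let the decoder output $(h_j(y_{{\cal N}(j)}))_{j\le k}$.

Fix $x\in{\cal S}$ and a message $m$. For $y\in T_x$, let ${\cal A}_y$ be the event that $y$ is decoded as $m$. It is the intersection of $k$ of the independent events $\{h_j(v)=m_j\}$. The events ${\cal A}_y$ and ${\cal A}_{y'}$ share exactly $s(y,y')$ of these, so their intersection has probability $2^{-2k+s(y,y')}$. By (\ref{flat}) and Lemma \ref{overlap}, the parameters in (\ref{janson}) satisfy
\[
\bar m=2^{-k}|T_x|,\qquad\bar\Delta\le2^{-2k}|T_x|\cdot2\Lambda n^{-8}.
\]
Lemma \ref{core} gives $|T_x|\ge\Lambda n^{-6}/2$, and so $\bar\Delta/\bar m^2\le4n^{-2}$. The probability that no word of $T_x$ is decoded as $m$ is thus at most $e^{-n^2/8}$.

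There are at most $4^n$ pairs $(x,m)$, so some choice of the functions works for all of them. Let ${\cal E}(m,x)$ be a word of $T_x$ that is decoded as $m$. It lies in ${\cal S}$, and it is related to $x$ by (\ref{flat}). Hence there are constants $n_1,K_1$ such that every $n\ge n_1$ admits a code with redundancy $O(\log n)$, radius at most $K_1\sqrt{n/\log n}$, and decoder degrees $O(\log n)$.

Now let $n$ and $\ell$ be as in the theorem. If $\ell$ is below a suitable constant, grounding every wire already meets the bound. Otherwise, put $w=\lfloor\ell^2\log\ell/K_1^2\rfloor$. Then $w\ge\ell$, so $K_1\sqrt{w/\log w}\le\ell$. Divide the bus into $\lceil n/w\rceil$ segments of at most $w$ wires. In each segment, ground the last wire and use the code above on the others. If fewer than $n_1$ wires remain, ground them too.

The resulting code has radius $\ell$ and decoder degrees $O(\log w)=O(\log\ell)$. Its redundancy is $O(\log n)$ if $n\le w$, and $O((n/w)\log w)=O(n/\ell^2)$ otherwise. \qed

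Note that each decoded bit is given by a table of size $\ell^{O(1)}$. The encoder is a table on each segment of $O(\ell^2\log\ell)$ wires, and we have not shown that it can be computed in time polynomial in $\ell$. Also, Lemma \ref{switch} relies on the parity structure of $2\times2$ squares. Whether (\ref{maineq}) holds for longer forbidden transitions, such as ${\tt 101}\leftrightarrow{\tt 010}$, remains open.

\end{document}
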